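# When Can Distributed ADMM Stop? A Necessary and Sufficient Condition over Anonymous Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **ADMM algorithms over directed graphs usually end their consensus loops with a test that needs the network diameter. This paper determines which prior information makes certified stopping possible, and how long it takes. The $N$ agents are anonymous and synchronous, know their out-degrees, and communicate over digraphs that are strongly connected in each round. To stop is to commit irrevocably to an output. A prior is any restriction on the multiset of local data, with an optional diameter bound that may depend on this multiset. For every prior and every task specified by the empirical distribution of the data, stopping is shown to be possible if and only if an explicit number $H$ is finite. One algorithm, with messages polynomial in $N$ and the elapsed time, stops within $\max\{H,N-1\}+N-1$ rounds. Every deterministic algorithm needs $H$ rounds whenever the prior allows directed rings. For constraint-coupled convex optimization with unrestricted local problems, a related number $K$ decides whether an approximate KKT point can be certified. When $K$ is finite, an ADMM algorithm does so within $K+4NT$ rounds, where $T$ is the iteration count of centralized ADMM. In particular, a known total demand $b$, split into shares from a known convex cone $C$, can replace the diameter exactly when $-b\notin C$.**

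## I. INTRODUCTION

Many resource allocation problems ask a network to minimize a sum of private costs under a coupling constraint. The Alternating Direction Method of Multipliers (ADMM) suits these problems because its only global operation is an average [1]. Distributed variants are available for undirected graphs [2] and for time-varying digraphs [3].

For fixed digraphs, Ji, Wen and Yang [4] compute this average with the surplus protocol of Cai and Ishii [5], and they name time-varying graphs as the next step. Their inner loop ends with a test that uses the diameter, as do the tests in [6], [7]. The scheme in [8] avoids such a bound on fixed digraphs by identifying a minimal polynomial from observed values. That identification relies on generic data, which is also a form of prior information. A basic question therefore remains: what must the agents know in order to be sure that they have finished?

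Distributed computing gives partial answers. Anonymous agents that know nothing generally cannot stop [9], [10]. For fixed networks, solvability under arbitrary knowledge has been characterized through views and coverings of graphs [11], [12]. For time-varying networks, efficient algorithms are known for particular kinds of knowledge. Di Luna and Viglietta [13] treat undirected networks with a known diameter, size bound or number of leaders, and they note that other information might also suffice. For digraphs with a known number of leaders, Viglietta [14] obtained termination in exponential time. Di Luna and Viglietta [15] recently determined the exact worst-case time for that case, which is about $2N$.

This paper treats all priors on the data and the diameter at once. Under the model of Section II, the contributions are as follows.

1. A number $H$, whose definition involves no search over graphs, decides whether stopping is possible. When rings are allowed and $H\ge N-1$, it gives the optimal worst-case time for each data set to within $N-1$ rounds (Theorem 1).
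2. For priors on the data alone, any task that can be stopped on fixed undirected rings can be stopped on all strongly connected time-varying digraphs. The time grows by at most a factor of two plus $2N$ rounds (Corollary 1).
3. When the prior leaves the local costs and constraints unrestricted, ADMM can certify an approximate KKT point whenever any deterministic algorithm can. The cost of weak information is paid once, and not in every inner loop (Theorem 2). The coupling constraint itself can supply the information (Corollary 2).

The histories and balance equations used below come from [13], [14]. The lower bounds adapt the covering arguments of [9], [10], [12], and the minimum principle is modelled on the nonnegative surplus of [5]. The case of a known number of leaders belongs to [15], and no priority is claimed for it or for arguments restricted to it.

Section II states the problem, and Section III gives the algorithms. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

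## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph Theory

There are $N\ge3$ agents. Round $k\ge1$ takes place between times $k-1$ and $k$ on a simple digraph $\mathcal G(k)$. Each agent broadcasts one message, receives the multiset of messages from its in-neighbours, and learns its out-degree $\delta_i(k)$. All agents run the same program and differ only in their local data.

**Assumption 1.** *Every $\mathcal G(k)$ is strongly connected.*

The *dynamic diameter* is the least $D$ such that, from any starting time, information from every agent reaches every agent within $D$ rounds. Under Assumption 1, an agent hears, directly or indirectly, from at least $\min\{N,k+1\}$ agents in $k$ rounds, itself included. Hence $D\le N-1$.

### B. Parallel ADMM Algorithm

Consider the problem

$$\min_{x_i\in\chi_i}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N A_ix_i=b,\tag{1}$$

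where $b=\sum_i b_i\in\mathbb R^m$ and agent $i$ holds $f_i,\chi_i,A_i$ and the share $b_i$.

**Assumption 2.** *Each $f_i$ is real-valued and convex, and each $\chi_i$ is convex and compact. Problem (1) has a solution $x^*$ with a Lagrange multiplier $\rho^*$.*

Given $c>0$, $z_{i,0}=b_i$ and $\rho_0=0$, the parallel ADMM [1], [4] is

$$x_{i,t}\in\arg\min_{x\in\chi_i}\Big\{f_i(x)+\rho_{t-1}^{\mathrm T}A_ix+\tfrac c2\|A_ix-z_{i,t-1}\|^2\Big\},\tag{2}$$

$$\lambda_{i,t}=\rho_{t-1}+c(A_ix_{i,t}-z_{i,t-1}),\tag{3}$$

$$z_{i,t}=A_ix_{i,t}-\bar h_t,\qquad \rho_t=\rho_{t-1}+c\bar h_t,\tag{4}$$

where $\bar h_t=\frac1N\sum_i(A_ix_{i,t}-b_i)$ and ties are broken by a fixed rule. By the optimality condition of (2), $x_{i,t}$ minimizes $f_i(x)+\lambda_{i,t}^{\mathrm T}A_ix$ over $\chi_i$. This holds whatever the values of $\rho_{t-1}$ and $z_{i,t-1}$.

A family $(x_i,\lambda_i)$ is an *$\varepsilon$-solution* if each $x_i$ minimizes $f_i(x)+\lambda_i^{\mathrm T}A_ix$ over $\chi_i$ and

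$$\max_{i,j}\|\lambda_i-\lambda_j\|\le\varepsilon,\qquad\Big\|\frac1N\sum_i(A_ix_i-b_i)\Big\|\le\varepsilon.\tag{5}$$

For $\varepsilon=0$ these are the KKT conditions. Let $T_\varepsilon$ be the first iteration at which (2)–(4) produces an $\varepsilon$-solution. The next lemma is the standard ADMM estimate.

**Lemma 1.** *Under Assumption 2, $T_\varepsilon<\infty$ for every $\varepsilon>0$.*

*Proof.* Put $z_i^*=A_ix_i^*$, $\Delta_i=z_{i,t}-z_{i,t-1}$ and

$$\Phi_t=\tfrac Nc\|\rho_t-\rho^*\|^2+c\sum_i\|z_{i,t}-z_i^*\|^2 .$$

The minimizing properties of $x_{i,t}$ and $x_i^*$ give $(\lambda_{i,t}-\rho^*)^{\mathrm T}(A_ix_{i,t}-z_i^*)\le0$. Substitute $\lambda_{i,t}=\rho_t+c\Delta_i$ and $A_ix_{i,t}=z_{i,t}+\bar h_t$. Summing over $i$ and using $\sum_i\Delta_i=\sum_i(z_{i,t}-z_i^*)=0$ yields

$$\Phi_t\le\Phi_{t-1}-cN\|\bar h_t\|^2-c\sum_i\|\Delta_i\|^2 .$$

Each iteration that violates (5) therefore lowers $\Phi$ by at least $\varepsilon^2\min\{cN,1/(2c)\}$. □

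### C. Problem Formulation

Let agent $i$ hold a datum $\theta_i$ from an arbitrary set. The *instance* $a$ is the multiset of these data. It has multiplicities $a(\theta)$, size $|a|=N$ and *profile* $p_a=a/|a|$.

A *prior* is a set $\mathcal P$ of instances together with a function $d:\mathcal P\to\{1,2,\ldots,\infty\}$. A network is *admissible* if it satisfies Assumption 1, its instance $a$ lies in $\mathcal P$, and its dynamic diameter is at most $d(a)$. The agents know $\mathcal P$ and the function $d$, but not $a$. The choice $d\equiv\infty$ gives no information about the diameter.

A *task* assigns a nonempty set $Y(p,\theta)$ of acceptable outputs to an agent with datum $\theta$ when the profile is $p$. Exact and approximate averaging are examples.

An agent *stops* when it irrevocably chooses its output. It may continue to relay messages, and Remark 1 discusses switching off. An algorithm is *safe* if it never produces an unacceptable output on an admissible network.

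For a profile $p$ and an instance $a'\in\mathcal P$, define

$$\omega(p,a')=\min_{\theta:\,p(\theta)>0}\frac{a'(\theta)}{p(\theta)},\qquad\gamma(p,a')=\min\{\lfloor\omega(p,a')\rfloor,\ d(a')\}.\tag{6}$$

Thus $\omega$ is the size of the largest, possibly fractional, population with profile $p$ that fits inside $a'$. In particular, $\omega\le|a'|$.

**Definition 1.** *The horizon $H(p)$ is the least integer $h\ge0$ with the following property. For each $\theta$ with $p(\theta)>0$, there is $y(p,\theta)\in Y(p,\theta)$ such that*

$$y(p,\theta)\in Y(p_{a'},\theta)\quad\text{for all }a'\in\mathcal P\text{ with }\gamma(p,a')>h.\tag{7}$$

*If there is no such integer, $H(p)=\infty$. The capacity is $K(p)=\sup_{a'\in\mathcal P}\gamma(p,a')$.*

Condition (7) is vacuous for $h\ge K(p)$. Hence $H\le K$ for every task.

## III. STOPPING ALGORITHMS

### A. Distributed Computation Framework

The *history* of agent $i$ at level $0$ is $\eta_i(0)=\theta_i$. Its history $\eta_i(k)$ at level $k$ consists of $\eta_i(k-1)$, the out-degree $\delta_i(k)$, and the multiset of level-$(k-1)$ histories of its in-neighbours in round $k$. Under any deterministic algorithm, the state of an agent is a function of its history. Agents maintain their histories by broadcasting them. When repeated parts are stored once, $\eta_i(k)$ has $O((k+1)N^2)$ entries [14].

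Fix an agent $i$ and a time $k$. Let $V_\ell$ be the set of level-$\ell$ histories nested in $\eta_i(k)$. For $\ell\ge1$, each $v\in V_\ell$ records a parent $\pi(v)\in V_{\ell-1}$, an out-degree $\delta(v)$, and the number $M(u,v)$ of messages received from each $u\in V_{\ell-1}$.

Let $n(v)\ge1$ be the unknown number of agents with history $v$. Call $V_\ell$ *complete* if it contains the level-$\ell$ history of every agent. This holds whenever $k-\ell$ is at least the dynamic diameter.

A *balanced weighting of depth $L$* is a positive real function $\xi$ on $V_0,\ldots,V_L$ with $\sum_{u\in V_0}\xi(u)=1$ that meets two conditions for each $1\le\ell\le L$. First, for all $u\in V_{\ell-1}$,

$$\xi(u)=\sum_{v:\,\pi(v)=u}\xi(v),\tag{8}$$

$$\sum_{v:\,\pi(v)=u}\delta(v)\xi(v)=\sum_{v\in V_\ell}M(u,v)\xi(v).\tag{9}$$

Second, the digraph $Q_\ell$ on $V_{\ell-1}$, with an edge $u\to\pi(v)$ whenever $M(u,v)>0$, is strongly connected.

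If $V_L$ is complete, then $n/N$ is a balanced weighting. Indeed, (8) counts agents, (9) counts messages, and $Q_\ell$ is a quotient of $\mathcal G(\ell)$. The difficulty is that an incomplete history can also admit a balanced weighting.

### B. Algorithm Description

The stopping rule uses the outputs $y(p,\theta)$ of Definition 1.

**Algorithm 1: Stopping rule at agent $i$**

Broadcast the current history in every round. At each time $k$, until stopped, attempt the following steps.

1. Find the least $j\in\{0,\ldots,k\}$ with $|V_j|=|V_{j-1}|$, where $|V_{-1}|:=1$.
2. Find a balanced weighting of depth $j$, and let $p$ be its restriction to $V_0$.
3. Check that $p$ is the profile of an instance in $\mathcal P$ and that $k\ge j+H(p)$.
4. Check that some balanced weighting of depth $H(p)$ equals $p$ on $V_0$.
5. If all four steps succeed, stop with output $y(p,\theta_i)$.

Equations (8) and (9) are homogeneous, so positivity can be imposed as $\xi\ge1$ before normalizing. Apart from evaluating the prior and the task, the rule needs only connectivity tests and linear programs of polynomial size.

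For problem (1), let each agent have a *tag* that contains $b_i$ and possibly other information. A *tag prior* is a prior on the multiset of tags. It places no restriction on $(f_i,\chi_i,A_i)$ beyond Assumption 2.

Suppose that each agent attaches an arbitrary value to its tag. Algorithm 1, applied to the task of outputting the profile of these pairs, is called the *profile routine*. An inequality $a'\ge\omega p$ for pairs implies the same inequality for tags, by summing over the values. The horizon of this task is therefore at most the capacity $K$ of the tag profile.

**Algorithm 2: ADMM with certified stopping**

1. For each guess $U=4,8,16,\ldots$, run a copy of (2)–(4) in which every agent keeps its own $\rho$. Copy $U$ computes $(x_{i,t},\lambda_{i,t})$ at time $2U(t-1)$.
2. In the next $2U$ rounds, copy $U$ computes $\bar h_t$ by the profile routine under the tentative prior "$N\le U$". An agent that obtains no answer uses $0$.
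3. Each iterate of each copy is a *candidate*. When it is computed, start the profile routine on the values $(\lambda_{i,t},A_ix_{i,t}-b_i)$ under the true tag prior. Use the answer to test (5).
4. Order the candidates by starting time and then by $U$. Stop with the first candidate that passes, once all earlier tests have returned.

All copies share their first iterate, which counts as one candidate. There are at most $1+k/4$ candidates by time $k$. The cost functions and local sets are never transmitted.

## IV. TERMINATION ANALYSIS

The first two lemmas show when a balanced weighting must be correct. Fix such a weighting $\xi$ of depth $L$, and call $n(u)/\xi(u)$ the *ratio* of $u$.

For $1\le\ell\le L$, let $\mu$ be the minimum ratio on $V_{\ell-1}$, and let $S$ be the set of minimizers. Step $\ell$ is *quiet* if both of the following hold:

- Each $u\in S$ has exactly one child $v\in V_\ell$, and $n(v)=n(u)$.
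- Every other element of $V_\ell$ has ratio greater than $\mu$.

**Lemma 2.** *Under Assumption 1, if some step is quiet, then the restriction of $\xi$ to $V_0$ is the true profile.*

*Proof.* Define the surplus $s(w)=n(w)-\mu\xi(w)$ on $V_\ell$. It is nonnegative and vanishes exactly on the children of $S$.

Let $u\in S$ have the child $v$. All $n(u)$ agents with history $u$ have out-degree $\delta(v)$ in round $\ell$. By (8) and (9), the number of messages they send is

$$n(u)\delta(v)=\mu\xi(v)\delta(v)=\mu\sum_{w\in V_\ell}M(u,w)\xi(w).$$

Agents with histories in $V_\ell$ receive $\sum_wM(u,w)n(w)$ of these messages. Let $e(u)\ge0$ be the number received by other agents. Then

$$e(u)+\sum_{w\in V_\ell}M(u,w)s(w)=0.\tag{10}$$

Hence $e(u)=0$, and $\pi(w)\in S$ whenever $M(u,w)>0$. No edge of $Q_\ell$ leaves $S$, so $S=V_{\ell-1}$.

Let $W$ be the set of agents whose level-$(\ell-1)$ history lies in $V_{\ell-1}$. Since every $e(u)$ is zero, no edge of $\mathcal G(\ell)$ leaves $W$. By Assumption 1, $W$ contains all agents. Thus $V_{\ell-1}$ is complete and $n=\mu\xi$ on it. Summing over descendants and using (8) gives $n=\mu\xi$ on $V_0$, and $\mu=N$. □

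**Lemma 3.** *Under Assumption 1, let $a'$ be the true instance, and let $p$ be the restriction of $\xi$ to $V_0$. Then $p=p_{a'}$ in each of the following cases:*

*(a) $\lfloor\omega(p,a')\rfloor\le L$;*

*(b) for some $j\le L$, the set $V_j$ is complete and $|V_j|=|V_{j-1}|$.*

*Proof.* (a) Write $\omega=\omega(p,a')$, which is the minimum ratio on $V_0$. Call a history *low* if its ratio is at most $\omega$, and *high* otherwise. The children $v_1,\ldots,v_r$ of a history $u$ satisfy

$$r\ge1,\qquad\sum_qn(v_q)\le n(u),\qquad\sum_q\xi(v_q)=\xi(u).\tag{11}$$

A low history therefore has a low child, and every level up to $L$ contains a low history.

Define the nonnegative integers

$$\psi(u)=\min\{n(u)-1,\lfloor\omega\xi(u)\rfloor\},\qquad\Psi_\ell=\sum_{u\in V_\ell}\psi(u).$$

If $u$ is low, then $\psi(u)=n(u)-1\le\lfloor\omega\xi(u)\rfloor-1$. If $u$ is high, then $\psi(u)=\lfloor\omega\xi(u)\rfloor$. Since $V_0$ contains a low history,

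$$\Psi_0\le\lfloor\omega\rfloor-1\le L-1.$$

From (11),

$$\sum_q\psi(v_q)\le n(u)-r,\qquad\sum_q\psi(v_q)\le\sum_q\lfloor\omega\xi(v_q)\rfloor\le\lfloor\omega\xi(u)\rfloor.\tag{12}$$

Thus $\sum_q\psi(v_q)\le\psi(u)$, and $\Psi_\ell$ is nonincreasing. It cannot decrease at all $L$ steps. At some step $\ell$, therefore, $\sum_q\psi(v_q)=\psi(u)$ for every $u\in V_{\ell-1}$.

For a low $u$, the first inequality in (12) then forces $r=1$ and $n(v_1)=n(u)$, so the child has the same ratio. For a high $u$, the second inequality forces all children to be high. The minimizers on $V_{\ell-1}$ are low, so step $\ell$ is quiet. Lemma 2 applies.

(b) If $j=0$, all agents have the same datum and the claim is immediate. Otherwise, each element of $V_{j-1}$ has exactly one child, with the same values of $n$ and $\xi$. Step $j$ is quiet. □

Part (a) needs no bound on the size of the true network. The next two lemmas construct networks that the agents cannot tell apart.

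**Lemma 4.** *Consider a network with instance $a$ that satisfies Assumption 1. Let $q\ge k+1$ and $a'\ge qa$. There is a network with instance $a'$ that satisfies Assumption 1, has dynamic diameter at most $k+1$, and contains copies $(i,s)$ of each agent $i$ in sheets $s=1,\ldots,q$. For $s\ge k+1$, the copy $(i,s)$ has history $\eta_i(k)$ at time $k$ and has heard only from sheets $s-k,\ldots,s$.*

*Proof.* Give $(i,s)$ the datum $\theta_i$, and give the data $a'-qa$ to extra agents. In each of the first $k$ rounds, choose an edge $u\to v$ of the original digraph and copy all other edges inside each sheet. Add the edges $(u,s)\to(v,s+1)$ for $s<q$. Add a directed path from $(u,q)$ to $(v,1)$ through all extra agents, or a single edge if there are none.

Simple paths that start at $v$ or end at $u$ do not use the chosen edge. Hence $(v,s)$ reaches all of sheet $s$, and all of sheet $s$ reaches $(u,s)$. The new digraph is strongly connected. After round $k$, use the complete digraph, which gives the diameter bound.

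In the first $k$ rounds, every copy has the out-degree of its original. For $s\ge2$, it receives from exactly one copy of each original in-neighbour, located in sheet $s$ or $s-1$. The last claim follows by induction on time. □

**Lemma 5.** *Let $a$ have size $N$ and profile $p$. Let $p(\theta)>0$ and $1\le j\le L$. There is an $N$-periodic sequence whose period lists $a$, whose $j$th term is $\theta$, and whose first $L$ terms form a submultiset of every $a'$ with $\omega(p,a')\ge L$.*

*Proof.* Write $L=qN+r$ with $0\le r<N$. The entries of $rp$ sum to $r$. They can therefore be rounded to integers $g$ with the same sum, with $rp(\theta)$ rounded in either prescribed direction. Note that $g\le a$.

If position $j$ falls among the first $r$ positions of a period, round up, so that $g(\theta)\ge1$. Otherwise round down, so that $g(\theta)<a(\theta)$. Form the period by listing $g$ and then $a-g$, with $\theta$ in the required position.

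The first $L$ terms form the multiset $qa+g\le\lceil Lp\rceil$. If $\omega(p,a')\ge L$, then $a'\ge\lceil Lp\rceil$, because $a'$ is integer-valued. □

**Theorem 1.** *Fix a prior and a task, and let $a\in\mathcal P$ have size $N$ and profile $p$.*

*(i) Algorithm 1 is safe. If $H(p)<\infty$, then on every admissible network with instance $a$, all agents stop by time*

$$\max\{H(p),N-1\}+N-1.\tag{13}$$

*(ii) If $H(p)=\infty$, then for every safe deterministic algorithm and every admissible network with instance $a$, some agent never stops. Moreover, no algorithm using finitely many random bits per round makes all agents stop acceptably with a probability bounded away from zero over all admissible networks.*

*(iii) If $d(a)\ge N-1$, then for every safe deterministic algorithm there is a fixed directed ring with instance $a$ on which some agent does not stop before time $H(p)$.*

*Proof.* (i) Suppose that an agent in an admissible network with instance $a'$ stops at time $k$ using a profile $\hat p$. If $\hat p=p_{a'}$, its output is acceptable.

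Otherwise, Lemma 3(a) and Step 4 give $\lfloor\omega(\hat p,a')\rfloor>H(\hat p)$. Lemma 3(b) and Step 2 show that $V_j$ is incomplete, so $d(a')>k-j\ge H(\hat p)$. Thus $\gamma(\hat p,a')>H(\hat p)$, and the output is acceptable by (7).

Now let the instance be $a$, and let $k$ equal (13). All levels up to $\max\{H(p),N-1\}$ are complete. Their sizes are nondecreasing, start from $|V_{-1}|=1$, and do not exceed $N$. Step 1 therefore finds $j\le N-1$. The weighting $n/N$ shows that Step 2 succeeds, and Lemma 3(b) shows that it returns $p$. Since $k\ge j+H(p)$, Step 3 succeeds. Step 4 succeeds with $n/N$.

(ii) Suppose that all agents stop by time $k$ on some admissible network with instance $a$. For each datum $\theta$, let $y_\theta$ be the output of one agent that holds it.

If $\gamma(p,a')\ge(k+1)N$, then $a'\ge(k+1)a$ and $d(a')\ge k+1$. Lemma 4 gives an admissible network with instance $a'$ in which a copy of that agent also outputs $y_\theta$. By safety, $y_\theta$ lies in both $Y(p,\theta)$ and $Y(p_{a'},\theta)$. Hence $H(p)<(k+1)N$, a contradiction.

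Next, suppose that a randomized algorithm succeeds with positive probability on an admissible network with instance $a$. Then some finite prefixes of the agents' random tapes, of joint probability $\alpha>0$, lead to acceptable outputs $y_\theta$ by some time $k$. Since $H(p)=\infty$, for each integer $R\ge1$ there are $a'$ and $\theta$ with

$$\gamma(p,a')\ge R(k+1)N,\qquad y_\theta\notin Y(p_{a'},\theta).$$

Apply Lemma 4 with $R$ consecutive blocks of $k+1$ sheets. Independently for each block, with probability $\alpha^{k+1}$, every copy in the block has the tape prefix of its original. The last sheet of such a block produces the unacceptable output $y_\theta$. The success probability is at most $(1-\alpha^{k+1})^R$, which tends to zero.

(iii) By (ii), one may assume $H(p)<\infty$. Suppose that all agents stop by time $k$ on every fixed directed ring with instance $a$. Given $\theta$, order a ring by Lemma 5 with $j=L=k+1$. Let $y_\theta$ be the output of the agent at position $j$, taken modulo $N$. Its history at time $k$ is determined by the first $L$ terms.

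If $\gamma(p,a')>k$, these terms can be placed consecutively on a ring with instance $a'$. Use that ring for $k$ rounds and the complete digraph afterwards. This network is admissible because $d(a')\ge k+1$, and the corresponding agent again outputs $y_\theta$. Thus (7) holds with $h=k$, and $H(p)\le k$. □

**Corollary 1.** *Let $d\equiv\infty$. Suppose that a deterministic algorithm is safe on fixed undirected rings, and that it stops by time $k$ on all such rings with instance $a$. Then Algorithm 1 stops by time $\max\{2k,N-1\}+N-1$ on every network with instance $a$ that satisfies Assumption 1.*

*Proof.* On an undirected ring, a history at time $k$ is determined by $2k+1$ consecutive data. Repeat the proof of (iii) with $L=2k+1$ and $j=k+1$, keeping both rings fixed. This gives $H(p_a)\le2k$. Now apply (i). □

The outputs in (5) must fit together, so finding an $\varepsilon$-solution is not a task in the sense of Section II-C. The capacity nevertheless decides whether it can be done.

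**Theorem 2.** *Fix a tag prior and $\varepsilon>0$. A deterministic algorithm that stops with an $\varepsilon$-solution on every admissible network and every problem satisfying Assumption 2 exists if and only if $K(p_a)<\infty$ for all $a\in\mathcal P$. In that case, for tags $a$, Algorithm 2 stops by time*

$$K(p_a)+4NT_\varepsilon.\tag{14}$$

*If $d(a)\ge N-1$, every such algorithm needs at least $K(p_a)-1$ rounds on some fixed directed ring with tags $a$, for a problem with $T_\varepsilon=1$.*

*Proof.* Write $K=K(p_a)$, and first suppose that it is finite. By Theorem 1(i), each test in Step 3 returns the true profile within $K+2N$ rounds. All agents therefore select the same candidate, and it satisfies (5). The local minimizing property holds for every candidate, including those computed with a wrong guess. The output is an $\varepsilon$-solution.

Consider the guess with $N\le U<2N$. Its tentative prior is valid and has capacity at most $U$, so each routine in Step 2 finishes within $2U-1$ rounds. This copy follows (2)–(4) exactly. By Lemma 1, it produces a passing candidate by time $4N(T_\varepsilon-1)$. That test and all earlier tests return by time (14).

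For the lower bounds, give each agent $A_i=I$, the cost $f_i(x)=\frac12\|x-b_i\|^2$, and the ball of radius $3\varepsilon$ about $b_i$ as $\chi_i$. The first ADMM iterate is optimal, so $T_\varepsilon=1$.

In any $\varepsilon$-solution of this problem, $x_i-b_i=\Pi(-\lambda_i)$, where $\Pi$ projects onto the ball of radius $3\varepsilon$ about the origin. Since $\Pi$ is nonexpansive, (5) gives $\|\Pi(-\lambda_i)\|\le2\varepsilon$. Therefore

$$\|\lambda_i\|\le2\varepsilon\quad\text{for all }i.\tag{15}$$

Two cases must be excluded.

- Suppose that $K=\infty$ and that the algorithm stops by some time $k$ on the complete digraph. Choose $a'$ with $\gamma(p_a,a')\ge(k+2)N$, and apply Lemma 4 with $q=k+1$. There is at least one extra agent.
- Suppose that $K<\infty$, $d(a)\ge N-1$, and the algorithm stops by time $k\le K-2$ on all fixed directed rings. Choose $a'$ with $\gamma(p_a,a')\ge k+2$, and use the construction in Theorem 1(iii). Here $|a'|\ge k+2$.

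In both cases, one obtains an admissible network with $N'=|a'|$ agents. Some agent $i$ stops with $\|\lambda_i\|\le2\varepsilon$ before it has heard from some agent $j$.

Give every agent the local problem above, except for $j$. Agent $j$ receives $A_j=I$, the cost $-v^{\mathrm T}x$ with $\|v\|=4\varepsilon$, and the ball of radius $4\varepsilon N'$ about $b_j$. The shares form an interior feasible point, so Assumption 2 holds. The output of agent $i$ is unchanged.

If the outputs form an $\varepsilon$-solution, then $\|\lambda_j\|\le3\varepsilon$. Hence $\lambda_j\ne v$, which forces $\|x_j-b_j\|=4\varepsilon N'$. The mean residual then has norm at least

$$\frac{4\varepsilon N'-3\varepsilon(N'-1)}{N'}>\varepsilon,$$

contradicting (5). □

**Corollary 2.** *Under Assumptions 1 and 2, suppose that the agents know only the total $b$ and a convex cone $C\ni0$ containing all shares $b_i$.*

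*(i) If $-b\notin C$, any average can be computed exactly, with stopping, in $2N-1$ rounds. Algorithm 2 stops by time $N+4NT_\varepsilon$.*

*(ii) If $-b\in C$, no deterministic algorithm always stops with an $\varepsilon$-solution, for any $\varepsilon>0$.*

*Proof.* Here the tags are the shares. Put $\kappa=\omega(p_a,a')/N$. Then $a'\ge\kappa a$, so

$$(1-\kappa)b=\sum_\theta\big(a'(\theta)-\kappa a(\theta)\big)\theta\in C .$$

If $-b\notin C$, this forces $\kappa\le1$, and hence $K\le N$. If $-b\in C$, then for every $q\ge1$ the multiset $qa$ with one further share $-(q-1)b$ belongs to $\mathcal P$. Hence $K=\infty$. Apply Theorems 1 and 2. □

For a single constraint, a known positive total with nonnegative shares is thus enough. A known total with shares of unrestricted sign is not.

**Remark 1.** In Theorem 2, an agent that stops knows the true tag profile, and hence $K$. The dynamic diameter is at most $\gamma(p_a,a)\le K$. Each agent can therefore announce the selected candidate for $K$ rounds after learning it, and then switch off.

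Algorithms 1 and 2 use large messages. For one useful class of priors, a few scalars suffice at the price of waiting for consensus. The following rule combines mass distribution, as in [16], with the counting test of [17].

Let the agents hold weights $w_i\ge0$ with mean $\bar w>0$, and let them know a *budget* $\beta\ge\sum_iw_i$. Run the surplus protocol of [5] from the states $u_i(0)=w_i$ and zero surpluses. This protocol needs out-degrees before sending. Under Assumption 1 and the parameter conditions of [5], it has four properties:

- The surpluses remain nonnegative.
- The sum of all states and surpluses is constant.
- The minimum state never decreases.
- Every state converges to $\bar w$.

Consequently, $u_i(k)\ge0$ and $\sum_iu_i(k)\le\beta$. There is also a time $k_0$ from which all states are at least $\bar w/2$.

**Proposition 1.** *In this setting, at each time $k=1,2,4,\ldots$, start a $k$-round min-consensus on the values $u_i(k)$. Let $\mu_i$ be the result at agent $i$. The test $(k+1)\mu_i>\beta$ succeeds at all agents or at none. When it succeeds, the $\mu_i$ agree and $N\le\beta/\mu_i$. It succeeds by time $4\max\{k_0,2\beta/\bar w\}$.*

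*Proof.* Suppose that the test succeeds at agent $i$. At least $\min\{N,k+1\}$ agents have $u_j(k)\ge\mu_i$. If $N\ge k+1$, their states sum to more than $\beta$, which is impossible. Thus $N\le k$, every agent holds the global minimum, and $N\mu_i\le\beta$. The test succeeds for the first power of two $k\ge\max\{k_0,2\beta/\bar w\}$, and it ends at time $2k$. □

The common number $\lfloor\beta/\mu_i\rfloor$ is a certified upper bound on the diameter.

## V. EXAMPLES

In the following examples, $d\equiv\infty$ unless stated otherwise.

**Bounds on the network.** A constant diameter bound $d\equiv D$ gives $K\le D$, and a size bound $U$ gives $K\le U$. Suppose instead that the data are unrestricted and $d(a)=g(|a|)$ for an unbounded integer function $g$. Large instances containing many copies of $a$ show that $K=\infty$. Knowing only that the diameter is at most logarithmic in $N$ therefore does not allow certified stopping for (1).

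**Budgets.** Under a budget, $a'\ge\omega p$ implies $\omega\bar w\le\beta$. Hence $K\le\beta/\bar w$, even if arbitrarily many agents may have weight zero. A bound on total installed generation is an example.

This prior also shows that (13) cannot be improved by even one round in general. Take an integer budget $\beta=q$, the weights $(1,0,\ldots,0)$ on a directed ring, and the task of computing $\bar w$. Then $H\le K\le qN$. At time $qN+N-2$, one agent has seen exactly the word $0^{N-1}(1\,0^{N-1})^q$. Closing this word into a ring gives an admissible instance with a different average. That agent cannot stop before time $qN+N-1$.

**Unreliable size bounds.** Let each tag contain an estimate $U_i$, and suppose that at most $F$ agents underestimate the size. If $\omega(p_a,a')>FN$, every estimate in $a$ occurs more than $F$ times in $a'$ and is therefore valid for $a'$. Then $\omega\le|a'|\le\min_iU_i$. It follows that $K\le\max\{FN,\min_iU_i\}$, although no agent can trust its own estimate.

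**Dependence on the task.** Let the data lie in $[0,1]$, and suppose that all but at most $F\ge1$ of them lie in an unknown subinterval of length $\sigma$. Exact averaging has $H=\infty$ on constant data, as is seen by replicating them and adding one different value.

Now require accuracy $\sigma+\varepsilon$. If $\omega(p,a')>2F/\varepsilon$, the exceptional values of $a'$ have mass below $\varepsilon/2$ under both $p$ and $p_{a'}$. Both averages then lie within $\varepsilon/2$ of the same subinterval, so the average of $p$ is acceptable for $a'$. Hence $H\le2F/\varepsilon$ for every instance, with no bound on the size or the diameter.

## VI. CONCLUSIONS

For anonymous agents that know their out-degrees and communicate over strongly connected time-varying digraphs, certified stopping has been characterized under arbitrary priors on the data and the diameter. The horizon decides feasibility for every task specified by the data profile. When rings are allowed, it also determines the optimal worst-case time to within $2N$ rounds. For constraint-coupled optimization under tag priors, ADMM can certify an $\varepsilon$-solution whenever any deterministic method can, and certification adds a single delay to the running time. Priors on other features of the topology are not covered. It also remains open whether the same time bounds can be reached with short messages.
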